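\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\risk}{\mathfrak{M}_{n,d,k}}
\newcommand{\plug}{\widehat{\pi}_{\mathsf{plug}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathsf{Ber}}

\title{\bf Learning a Blackwell winner:\\ A short proof of minimax optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Blackwell winner extends the von Neumann winner to pairwise comparisons made along several criteria. Bhatia, Pananjady, Bartlett, Dragan and Wainwright showed that with $d$ objects, $k$ criteria and $n$ random comparisons, the plug-in estimator attains the minimax error $\sqrt{d^2k/n}$ up to a logarithmic factor. Their lower bound uses a block construction with conflicting criteria and requires $n\gtrsim d^4k$. We give a one-page proof of both bounds. The hard instances are two noisy rankings that differ only in the order of their top two objects, so no game has to be solved. The proof holds for every sample size, which answers a question of these authors. Two short variants extend the lower bound to general convex target sets and show that the logarithmic factor is necessary.
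\end{abstract}

\section{Introduction}

When objects are compared along several criteria, there may be no distribution over them that is unbeaten on every criterion. Bhatia et al.~\cite{BPBDW} proposed fixing a set of acceptable score vectors and choosing the distribution whose scores stay closest to this set against all opponents. They called it the Blackwell winner.

Their main result is that the plug-in estimator of this winner is nearly minimax optimal. The result has two halves. The upper bound~\cite[Theorem~1 and Corollary~1]{BPBDW} gives error $\widetilde O(\sqrt{d^2k/n})$ for every convex target set. The lower bound~\cite[Theorem~2]{BPBDW} shows that error of order $\sqrt{d^2k/n}$ is unavoidable for the target set $[\frac12,1]^k$, provided that $d\ge4$, $k\ge2$ and $n\ge cd^4k$. Weakening the last condition was left open.

\paragraph{Consequences of a common opponent:}
Most of the original proof is spent on the lower bound. It groups the objects into pairs, with two criteria in conflict inside a pair and ties between different pairs. A distribution can then reduce its penalty by a factor of order $d$ by spreading its mass over the pairs. To compensate, the construction uses two scales, $\gamma$ and $\gamma/d$, and the constraint $\gamma\le\frac12$ becomes $n\gtrsim d^4k$. The proof also needs a lemma that solves the resulting game, and a separate block for odd $d$.

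All of this can be avoided by making the bad objects lose to the \emph{same} opponent, because their penalties then add up. If object $1$ beats every other object by a margin $\epsilon$, a distribution $\pi$ has error at least $\epsilon(1-\pi_1)$. If object $2$ does, the error is at least $\epsilon(1-\pi_2)$. These two errors sum to at least $\epsilon$. Yet in a ranking, we can pass from one situation to the other by reversing a single pair.

\paragraph{Contributions:}
Theorems~\ref{thm:upper} and~\ref{thm:lower} recover the main result of~\cite{BPBDW} for all $d\ge2$, $k\ge1$ and $n\ge1$, with explicit constants. Their complete proofs make up Appendix~\ref{app:main}. The lower bound follows from the observation above, with one scale, one active criterion and no case distinction. In the upper bound we keep the original perturbation argument, but remove the step that shows concentration of the sample counts. Appendix~\ref{app:more} proves two supplements, which the main proof does not use: a lower bound for general convex target sets, and the exact order of the minimax risk.

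\section{Related work}

We know of no earlier proof of the multi-criteria lower bound other than that of Bhatia et al. The ingredients of our proof have the following precedents.

\paragraph{Randomized winners.}
The von Neumann winner~\cite{DHSSZ} is the maximal lottery of social choice~\cite{Fis}, and target sets come from Blackwell~\cite{Bla}. Recent work uses related winners for fine-tuning~\cite{ZZG} and evaluating~\cite{KWH} language models. The perturbation bound in Theorem~\ref{thm:upper}(a) is due to Dud\'ik et al.~\cite[Lemma~3]{DHSSZ} for one criterion, and to~\cite{BPBDW} in general.

\paragraph{Noisy rankings.}
Our two instances belong to the noisy sorting model~\cite{BM,MWR}. Braverman and Mossel~\cite{BM} already observed that the order of two adjacent items is visible only in comparisons between them. Zhu et al.~\cite{ZWG} apply the two-point method in this model to the problem of finding the maximum. Our point is that these elementary instances already exhibit the rate $\sqrt{d^2k/n}$ for the Blackwell winner.

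\paragraph{Lower bounds by testing.}
Like~\cite{BPBDW}, we use Le Cam's two-point method with Pinsker's inequality; see~\cite[Chapter~2]{Tsy}. For the logarithmic factor we use the standard second moment method for mixtures~\cite{IS}. The closest constructions for games are those of Hirota~\cite{Hir}, who studies the estimation of equilibrium ratings and of the equilibrium itself under one criterion. Proposition~1 there reverses one small margin. Theorem~1 there hides a challenger among many objects that lose to a leader. Our Proposition~\ref{prop:log} uses the same kind of family and the same $\chi^2$ computation, with several criteria and a different loss.

\section{Framework for multi-criteria preferences}

We recall the definitions from~\cite{BPBDW}. Throughout, $d\ge2$ and $k\ge1$.

\subsection{Preference tensors}

A \emph{preference tensor} $\bP\in[0,1]^{d\times d\times k}$ records the probability $\bP^j(i,i')$ that object $i$ beats object $i'$ on criterion $j$. It satisfies $\bP^j(i,i')+\bP^j(i',i)=1$. It is therefore determined by its entries $\bP_a$ on the \emph{cells} $a=(i,i',j)$ with $i<i'$. The number of cells is $N=k\binom d2$, and
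\begin{equation}\label{eq:N}
d^2k/4\le N<d^2k/2 .
\end{equation}
Write $\bP(i,i')\in[0,1]^k$ for the vector of scores on all criteria. For distributions $\pi,\pi'$ on the objects, set $\bP(\pi,\pi')=\sum_{i,i'}\pi_i\pi'_{i'}\bP(i,i')$. We identify object $i$ with the point mass $e_i$.

\subsection{Blackwell winner}

Fix a nonempty \emph{target set} $S\subseteq[0,1]^k$ and a norm on $\mathbb R^k$, and let $\rho(z,S)=\inf_{s\in S}\|z-s\|$. A \emph{Blackwell winner} $\pi(\bP)$ is any minimizer of
\[
v(\pi;\bP)=\max_{\pi'}\rho\bigl(\bP(\pi,\pi'),S\bigr).
\]
The function $\rho(\cdot,S)$ is $1$-Lipschitz, and it is convex when $S$ is convex. In particular, $v$ is continuous in $\pi$, so a minimizer exists.

\section{Statistical guarantees}

This section states the results. Their proofs are in the appendices.

\subsection{Observation model and error}

We observe $n\ge1$ independent samples. Each consists of a uniformly random cell $a$ and an outcome drawn from $\Ber(\bP_a)$. The empirical tensor $\hP$ holds the average outcome in each observed cell, and $0$ in each unobserved cell. The \emph{plug-in estimator} is $\plug=\pi(\hP)$. The error of a distribution and the minimax risk are
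\[
\Delta_\bP(\pi)=v(\pi;\bP)-\min_{\pi'}v(\pi';\bP),
\qquad
\risk(S,\|\cdot\|)=\inf_{\widehat\pi}\sup_{\bP}\E\,\Delta_\bP(\widehat\pi),
\]
where $\widehat\pi$ ranges over all estimators, possibly randomized.

\subsection{Upper bounds for the plug-in estimator}

\begin{theorem}\label{thm:upper}
Let $S$ be any target set.
\begin{enumerate}[label=(\alph*)]
\item For every norm and all preference tensors $\bP,\tP$,
\[
\Delta_\bP(\pi(\tP))\le2\max_{i,i'}\|\tP(i,i')-\bP(i,i')\|.
\]
\item For the $\ell_q$ norm with $1\le q\le\infty$, every $n\ge1$ and every $\delta\in(0,1)$, with probability greater than $1-\delta$,
\[
\Delta_\bP(\plug)\le2k^{1/q}\sqrt{\frac{d^2k}{n}\log\frac{d^2k}{\delta}}.
\]
\end{enumerate}
\end{theorem}

For the $\ell_q$ norm, the maximum in part (a) is at most $\max_i\|\tP(\cdot,i)-\bP(\cdot,i)\|_{\infty,q}$, so part (a) gives Theorem~1 of~\cite{BPBDW}. The cases $q=\infty$ and $q=1$ of part (b) give Corollaries~1 and~4 of that paper, without their condition on $n$.

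\subsection{Information-theoretic lower bounds}

Let $S_0=[\frac12,1]^k$.

\begin{theorem}\label{thm:lower}
For all $d\ge2$, $k\ge1$ and $n\ge1$,
\[
\risk(S_0,\|\cdot\|_\infty)\ge\frac1{64}\min\Bigl\{1,\sqrt{\frac{d^2k}{n}}\Bigr\}.
\]
\end{theorem}

Thus Theorem~2 of~\cite{BPBDW} holds as soon as $n\ge d^2k$. The order of this threshold cannot be lowered, because the error never exceeds $\frac12$.

Other target sets need some hypothesis, since the risk is zero for $S=[0,1]^k$. Given a convex set $S$ and a nonzero vector $u\in[-\frac12,\frac12]^k$, define for $x\in\mathbb R$ and $t\ge0$
\begin{equation}\label{eq:V}
g(x)=\rho\bigl(\tfrac12\mathbf 1+xu,\,S\bigr),
\qquad
V(t)=\min_{0\le x\le t}\max\{g(x),\,g(x-t)\}.
\end{equation}
For $t\le1$, the number $V(t)$ is the optimal value of the two-object instance with $\bP(1,2)=\frac12\mathbf 1+tu$. The function $V$ is convex, being a partial minimum of a jointly convex function on a convex set. Let $m$ be its right derivative at $t=1$.

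\begin{proposition}\label{prop:general}
For every norm, every convex target set $S$, every such $u$, and all $d\ge4$ and $n\ge1$,
\[
\risk(S,\|\cdot\|)\ge\frac m{96}\min\Bigl\{1,\frac1{\|u\|_2}\sqrt{\frac{d^2k}{n}}\Bigr\}.
\]
\end{proposition}

Assumption~2 of~\cite{BPBDW} asks that $V(1)-V(0)\ge\gamma>0$ for a vector $u$ with at most two nonzero coordinates. In that case $m\ge\gamma$ and $\|u\|_2\le1$, so the risk is at least $\frac\gamma{96}\sqrt{d^2k/n}$ for all $n\ge d^2k$. Moreover, $m$ is at least every slope of $V$ on $[0,1]$, including the slope $m_0$ in their bound. Proposition~\ref{prop:general} therefore implies their result for polyhedral sets~\cite[Proposition~4]{BPBDW}, which is the formal version of their Proposition~2.

Finally, for $S_0$ the plug-in estimator is optimal up to a universal constant.

\begin{proposition}\label{prop:log}
Let $r=\min\{1,\sqrt{d^2k\log(dk)/n}\}$. For the target set $S_0$, the $\ell_\infty$ norm, and all $d\ge2$, $k\ge1$ and $n\ge1$,
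\[
\frac r{120}\le\risk(S_0,\|\cdot\|_\infty)\le\sup_\bP\E\,\Delta_\bP(\plug)\le4r .
\]
\end{proposition}

\section{Discussion and future work}

The rate $\sqrt{d^2k/n}$ requires neither cyclic preferences nor conflict between criteria. It arises because one cell can decide the winner, and passive sampling visits that cell about once in $N$ samples. This also shows the limits of the argument. An active learner could spend its whole budget on that cell, so active sampling calls for other instances. Our results concern the worst case, and we have not revisited the instance-specific analysis of~\cite{BPBDW}.

\appendix

\section{Proof of main results}\label{app:main}

We use two standard facts.
\begin{itemize}
\item \emph{Hoeffding's inequality}~\cite{Hoe}. The average of $\ell$ independent $\Ber(p)$ variables differs from $p$ by more than $t$ with probability at most $2e^{-2\ell t^2}$.
\item \emph{Divergence bounds}~\cite[Section~2.4]{Tsy}. The divergence $\KL$ is additive over independent samples, $\TV\le\sqrt{\KL/2}$, and $\KL(\Ber(p)\,\|\,\Ber(p'))\le\frac{(p-p')^2}{p'(1-p')}$.
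\end{itemize}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Part (a).}
Let $\eta$ be the maximum in the statement. The vector $\tP(\pi,\pi')-\bP(\pi,\pi')$ is an average of vectors of norm at most $\eta$. Since $\rho(\cdot,S)$ is $1$-Lipschitz, $|v(\pi;\tP)-v(\pi;\bP)|\le\eta$ for all $\pi$. Hence
\[
v(\pi(\tP);\bP)\le\min_\pi v(\pi;\tP)+\eta\le\min_\pi v(\pi;\bP)+2\eta .
\]

\paragraph{Part (b).}
The number $n_a$ of samples in cell $a$ is $\mathsf{Bin}(n,1/N)$. Apply Hoeffding's inequality conditionally on $n_a$; the bound is trivially true when $n_a=0$. For $0\le t\le1$ we have $1-e^{-2t^2}\ge t^2/2$, so
\[
\prob\bigl(|\hP_a-\bP_a|>t\bigr)\le2\,\E e^{-2n_at^2}
=2\Bigl(1-\frac{1-e^{-2t^2}}N\Bigr)^n\le2e^{-nt^2/(2N)}.
\]
For $t>1$ the probability is zero. Put $Z=\max_a|\hP_a-\bP_a|$. A union bound and~\eqref{eq:N} give
\begin{equation}\label{eq:tail}
\prob(Z>t)<d^2k\,e^{-nt^2/(d^2k)}\qquad\text{for all }t\ge0 .
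\end{equation}
By part (a), $\Delta_\bP(\plug)\le2k^{1/q}Z$. Now choose $t$ so that the right side of~\eqref{eq:tail} equals $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first write out Le Cam's two-point method for our sampling model.

\begin{lemma}\label{lem:lecam}
Let $\bP,\bQ$ be preference tensors whose entries lie in $[\frac14,\frac34]$ wherever they differ. Suppose that, for some $s\ge0$,
\[
\sum_a(\bP_a-\bQ_a)^2\le\frac{d^2k}{64n}
\qquad\text{and}\qquad
\Delta_\bP(\pi)+\Delta_\bQ(\pi)\ge s\quad\text{for all }\pi .
\]
Then the minimax risk is at least $s/4$.
\end{lemma}

\begin{proof}
Let $\mu,\nu$ be the laws of the $n$ samples under $\bP,\bQ$. By~\eqref{eq:N},
$\KL(\mu\|\nu)\le\frac nN\cdot\frac{16}3\sum_a(\bP_a-\bQ_a)^2\le\frac13$, so $\TV(\mu,\nu)\le\frac12$. Errors are nonnegative, so every estimator satisfies
\begin{equation}\label{eq:overlap}
\E_\mu\Delta_\bP(\widehat\pi)+\E_\nu\Delta_\bQ(\widehat\pi)
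\ge s\sum_\omega\min\{\mu(\omega),\nu(\omega)\}
=s\bigl(1-\TV(\mu,\nu)\bigr)\ge\frac s2,
\end{equation}
where $\omega$ runs over all data sets. One of the two expectations is at least $s/4$.
\end{proof}

Set $\epsilon=\frac1{16}\min\{1,\sqrt{d^2k/n}\}$. Let $\bP^1(i,i')=\frac12+\epsilon$ for all $i<i'$, and let all entries on the other criteria be $\frac12$. Obtain $\bQ$ from $\bP$ by exchanging the names of objects $1$ and $2$. The two tensors differ only in the cell $(1,2,1)$, so $\sum_a(\bP_a-\bQ_a)^2=4\epsilon^2\le d^2k/(64n)$.

Under $\bP$, object $1$ scores at least $\frac12$ on every criterion against every opponent, so the optimal value is $0$. Against object $1$, a distribution $\pi$ scores $\frac12-\epsilon(1-\pi_1)$ on the first criterion. Hence $\Delta_\bP(\pi)\ge\epsilon(1-\pi_1)$, and by symmetry $\Delta_\bQ(\pi)\ge\epsilon(1-\pi_2)$. Therefore
\[
\Delta_\bP(\pi)+\Delta_\bQ(\pi)\ge\epsilon(2-\pi_1-\pi_2)\ge\epsilon ,
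\]
and Lemma~\ref{lem:lecam} shows that the risk is at least $\epsilon/4$. \qed

\section{Proofs of additional results}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:general}}

We again use a ranking, but now exchange both its top two and its bottom two objects. We may assume $m>0$. Set $\epsilon=\frac1{24}\min\{1,\|u\|_2^{-1}\sqrt{d^2k/n}\}$. Define skew-symmetric $d\times d$ matrices $B_+$ and $B_-$ by
\[
B_\pm(1,2)=B_\pm(d-1,d)=\pm\epsilon,
\qquad
B_\pm(i,i')=1\quad\text{for all other }i<i',
\]
and let $\bP_\pm(i,i')=\frac12\mathbf 1+B_\pm(i,i')u$. These tensors differ only in entries of the form $\frac12\pm\epsilon u_j\in[\frac14,\frac34]$. Their squared differences over the cells sum to $8\epsilon^2\|u\|_2^2\le d^2k/(64n)$. Since the function $g$ in~\eqref{eq:V} is convex,
\[
v(\pi;\bP_\pm)=\max_i g\bigl((\pi^\top B_\pm)_i\bigr).
\]

\paragraph{Bounding the optimal values.}
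Let $x$ attain the minimum defining $V(1)$, and take $\pi=xe_1+(1-x)e_d$. The first row of $B_+$ has entries in $[0,1]$, and the last row has entries in $[-1,0]$. So every coordinate of $\pi^\top B_+$ lies in $[x-1,x]$, and convexity gives $v(\pi;\bP_+)\le V(1)$. Since $d\ge4$, the tensor $\bP_-$ is a relabeling of $\bP_+$. Thus both optimal values are at most $V(1)$.

\paragraph{Bounding the sum of the errors.}
Fix any $\pi$, and put $\sigma=\pi_1+\pi_2$ and $\tau=\pi_{d-1}+\pi_d$, so that $\sigma+\tau\le1$. We have
\begin{align*}
(\pi^\top B_+)_d&=1-\tau+\epsilon\pi_{d-1}, &
(\pi^\top B_-)_{d-1}&=1-\tau+\epsilon\pi_d,\\
(\pi^\top B_+)_1&=-(1-\sigma+\epsilon\pi_2), &
(\pi^\top B_-)_2&=-(1-\sigma+\epsilon\pi_1).
\end{align*}
The two numbers in the first line average to $y=1-(1-\frac\epsilon2)\tau\ge0$. Those in the second line average to $-z$, where $z=1-(1-\frac\epsilon2)\sigma\ge0$. Note that $y+z\ge1+\frac\epsilon2$. Using in turn the convexity of $g$, the definition of $V$ and the convexity of $V$, we obtain
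\[
\frac{v(\pi;\bP_+)+v(\pi;\bP_-)}2\ge\max\{g(y),g(-z)\}\ge V(y+z)\ge V(1)+\frac{m\epsilon}2 .
\]
Hence $\Delta_{\bP_+}(\pi)+\Delta_{\bP_-}(\pi)\ge m\epsilon$, and Lemma~\ref{lem:lecam} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

Write $D=d^2k$.

\paragraph{Upper bound.}
By~\eqref{eq:tail} and $dk\ge2$,
\[
\E Z^2\le\int_0^\infty\min\{1,De^{-ns/D}\}\,ds=\frac Dn(1+\log D)\le\frac{4D}n\log(dk).
\]
Since $\Delta_\bP(\plug)\le\min\{\frac12,2Z\}$, its expectation is at most $4r$.

\paragraph{Lower bound.}
Let $A$ be the set of the $K=(d-1)k$ cells that involve object $1$, and set $\epsilon=\frac1{10}\min\{1,\sqrt{D\log(1+K)/n}\}$. Let $\bP$ equal $\frac12+\epsilon$ on $A$ and $\frac12$ on all other cells. For $a\in A$, obtain $\bQ^{(a)}$ from $\bP$ by changing cell $a$ to $\frac12-\epsilon$.

As in the proof of Theorem~\ref{thm:lower}, $\Delta_\bP(\pi)\ge\epsilon(1-\pi_1)$. Now let $a=(1,i,j)$. Under $\bQ^{(a)}$, a distribution $\pi$ scores $\frac12-\epsilon\pi_1$ against object $i$ on criterion $j$, whereas every score of $(e_1+e_i)/2$ is at least $\frac12-\frac\epsilon2$. Hence $\Delta_{\bQ^{(a)}}(\pi)\ge\epsilon\max\{\pi_1-\frac12,0\}$. These two lower bounds are nonnegative, do not depend on $a$, and sum to at least $\epsilon/2$.

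Let $\mu$ be the law of the data under $\bP$, and let $\nu$ be the average of the $K$ laws under the tensors $\bQ^{(a)}$. For a single sample, write the likelihood ratio of $\bQ^{(a)}$ to $\bP$ as $1+h_a$. Under $\bP$, the function $h_a$ has mean zero and vanishes unless cell $a$ is sampled. So $h_ah_b=0$ for $a\ne b$, and
\[
\E h_a^2=\kappa:=\frac1N\cdot\frac{4\epsilon^2}{\frac14-\epsilon^2}\le\frac{100\epsilon^2}D\le\frac{\log(1+K)}n .
\]
By independence of the samples,
\[
\E_\mu\Bigl(\frac{d\nu}{d\mu}-1\Bigr)^2
=\frac1{K^2}\sum_{a,b\in A}(1+\E h_ah_b)^n-1
=\frac{(1+\kappa)^n-1}K\le1 .
\]
The Cauchy--Schwarz inequality gives $\TV(\mu,\nu)\le\frac12$. Apply the computation~\eqref{eq:overlap} to the two lower bounds above, with $s=\epsilon/2$. It shows that the risk under $\bP$ plus the average risk under the $\bQ^{(a)}$ is at least $\epsilon/4$. So the minimax risk is at least $\epsilon/8$. Finally, $1+K\ge\max\{d,k\}\ge\sqrt{dk}$, and therefore $\epsilon/8\ge r/(80\sqrt2)\ge r/120$. \qed

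\end{document}
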